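# Testing with the Sign of the Error: A Short Proof of Density Ratio Identification in Off-Policy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the theorem of Liu, Li, Tang and Zhou that their mini-max loss identifies the ratio of the state visitation distributions of two policies. The standard proofs reduce the claim to a flow equation and then invoke a uniqueness result, such as invertibility of the Bellman operator or the Perron–Frobenius theorem. In this paper, we replace that step by a substitution. When the discriminator is the sign of the estimation error, the loss is a sum of nonnegative terms. The discounted theorem follows at once, with no uniqueness assumption, and the average reward theorem takes one more substitution. The proof is self-contained, and it covers weights of either sign, transient states and periodic chains.

## 1 Introduction

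Off-policy estimation asks for the expected reward of a target policy when the data come from another policy. Importance weights on whole trajectories can have variance exponential in the horizon. Liu et al. [1] avoid this by weighting each transition with the ratio of the two state visitation distributions. Their main result (Theorem 1 for average reward, Theorem 4 for discounted reward) is that this ratio is determined by moment conditions that can be estimated from the behavior data.

It is easy to check that the true ratio satisfies the conditions. The content of the theorem is that no other function does, apart from rescaling in the average reward case. The original proof obtains this from a uniqueness hypothesis. The shortest explicit proof of the uniqueness that we know in this literature [2, Theorem 1] uses matrix invertibility for discounted reward and the Perron–Frobenius theorem for average reward. The latter step assumes irreducibility, which the theorem of [1] does not.

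In this work, we prove both cases from one formula, obtained by evaluating the loss at the sign of the error. Beyond a telescoping sum, the only fact used is that nonnegative numbers adding up to zero are all zero. The earlier proofs are short too, so the saving is mainly in what they rely on: no matrix inverse, spectral theory, convergence theorem or value function is needed here. Testing against a sign is a classical device, credited in Section 4. Our contribution is to use it to give this theorem a complete elementary proof.

## 2 Background

**Problem Definition.** As in [1], the state and action spaces are finite. The transition probabilities are $T(s'|s,a)$, the initial distribution is $d_0$, and $\gamma\in(0,1]$. For a policy $\rho$, let $d_{\rho,t}$ be the law of the state $s_t$. The visitation distribution is

$$
d_\rho=\lim_{N\to\infty}\frac1{Z_N}\sum_{t=0}^N\gamma^t d_{\rho,t},\qquad Z_N=\sum_{t=0}^N\gamma^t. \tag{1}
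$$

We write $\mathbb E_{d_\rho}$ for expectation over $(s,a,s')\sim d_\rho(s)\rho(a|s)T(s'|s,a)$.

Let $\pi$ be the target policy and $\pi_0$ the behavior policy. We keep three assumptions of [1] throughout:

- The limits in (1) exist.
- The action ratio $\beta=\pi/\pi_0$ is defined, meaning that $\pi_0(a|s)\beta(a|s)=\pi(a|s)$.
- $d_{\pi_0}(s)>0$ for every $s$.

The function to be identified is $w^*=d_\pi/d_{\pi_0}$.

**The Mini-Max Loss.** For real functions $w$ and $f$ on states, put $\Delta(w;s,a,s')=w(s)\beta(a|s)-w(s')$. The loss of [1] is

$$
L(w,f)=\gamma\,\mathbb E_{d_{\pi_0}}\big[\Delta(w;s,a,s')f(s')\big]+(1-\gamma)\,\mathbb E_{s\sim d_0}\big[(1-w(s))f(s)\big]. \tag{2}
$$

The function $f$ is called the discriminator.

**Invariant Vectors.** Let $T_\pi(s'|s)=\sum_a\pi(a|s)T(s'|s,a)$. A real vector $g$ is *invariant* if $\sum_s g(s)T_\pi(s'|s)=g(s')$ for all $s'$. Equivalently,

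$$
\sum_{s,s'}g(s)T_\pi(s'|s)\,[f(s)-f(s')]=0\qquad\text{for all } f. \tag{3}
$$

Having only one invariant distribution is weaker than ergodicity. For example, take states $\{0,1,2\}$ and let the action name the next state. Let $\pi_0$ choose uniformly, and let $\pi$ move $0\to1$, $1\to2$ and $2\to1$. The only invariant distribution of $T_\pi$ is $(0,\tfrac12,\tfrac12)$, so the theorem of [1] applies. Yet $T_\pi$ is reducible, its powers do not converge, and $w^*$ has a zero. A proof at full strength has to allow all three.

## 3 Density Ratio Identification via the Sign of the Error

Fix any real function $w$, and define its error and the sign of that error by

$$
h=d_\pi-w\,d_{\pi_0}=(w^*-w)\,d_{\pi_0},\qquad \sigma=\operatorname{sgn}h\in\{-1,0,1\}.
$$

Both reward criteria are handled by the following lemma. All proofs are in Appendix A.

**Lemma 1.** *For every $\gamma\in(0,1]$ and every $f$,*

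$$
L(w,f)=\sum_{s,s'}h(s)T_\pi(s'|s)\,[f(s)-\gamma f(s')]. \tag{4}
$$

*In particular,*

$$
L(w,\sigma)=\sum_{s,s'}|h(s)|\,T_\pi(s'|s)\,[1-\gamma\,\sigma(s)\sigma(s')]. \tag{5}
$$

Identity (4) is Lemma 5 of [1], where it is derived after the identification theorem. We prove it directly from the definitions. The useful feature of (5) is that every bracket is at least $1-\gamma$, so the terms cannot cancel.

### 3.1 Average Reward Case

**Theorem 2** (Theorem 1 of [1]). *Let $\gamma=1$, and suppose that $T_\pi$ has no invariant distribution other than $d_\pi$. For any real function $w$, the following are equivalent:*

*(i) $w$ is a constant multiple of $w^*$;*

*(ii) $L(w,f)=0$ for all $f$;*

*(iii) $\mathbb E_{d_{\pi_0}}[\Delta(w;s,a,s')\mid s']=0$ for all $s'$.*

The idea is that when (5) vanishes, the target policy never leaves the region where $w$ is too small, nor the region where it is too large. The positive and negative parts of the error are then invariant separately, and the hypothesis applies to each.

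### 3.2 Discounted Reward Case

For $\gamma<1$ the brackets in (5) are strictly positive, and no further argument is needed.

**Theorem 3** (Theorem 4 of [1], without its uniqueness hypothesis). *Let $0<\gamma<1$. A real function $w$ satisfies $L(w,f)=0$ for all $f$ exactly when $w=w^*$. Moreover, for every $w$,*

$$
L(w,\sigma)\ \ge\ (1-\gamma)\,\mathbb E_{d_{\pi_0}}\big|w(s)-w^*(s)\big|. \tag{6}
$$

### 3.3 Further Theoretical Analysis

This section is not needed for Theorems 2 and 3. By (6), the single discriminator $\sigma$ exposes any incorrect $w$ in the discounted case. The same holds for average reward once $w$ is normalized.

**Proposition 4.** *Under the hypotheses of Theorem 2, if $\mathbb E_{d_{\pi_0}}[w(s)]=1$ and $w\ne w^*$, then $L(w,\sigma)>0$.*

The error bounds of [1] also follow from (4), by the argument given there. Write $\Pi f(s)=f(s)-\gamma\sum_{s'}T_\pi(s'|s)f(s')$, so that (4) reads $L(w,f)=\sum_s h(s)\Pi f(s)$. If $\Pi f$ is the indicator of a state $\tilde s$, the loss equals $h(\tilde s)$, which gives their Theorem 6. If $\Pi f$ is the expected one-step reward under $\pi$, the loss equals the error of the reweighted reward estimate, which gives their Theorem 7. For $\gamma=1$, these equations for $\Pi f$ hold up to an additive constant. The constant contributes nothing, because $\sum_s h(s)=0$ for normalized $w$.

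## 4 Related Work

The loss, the identification statements and identity (4) are due to Liu et al. [1], as is the cancellation of the terms $w(s')f(s')$ in the proof of Lemma 1. For average reward, their proof applies uniqueness of the invariant *distribution* to the vector $w\,d_{\pi_0}$. This is immediate for $w\ge0$, but needs a further step when $w$ changes sign. For discounted reward, they assume that the flow equation has a unique solution. If that assumption is granted, their proof is about as long as ours, and our gain is that the assumption disappears. They also indicate a second proof, which inverts $\Pi$ by constructing value functions.

The time-reversed equation in Theorem 2(iii) goes back to Hallak and Mannor [3]. Gelada and Bellemare [4] identify its fixed points through convergence of the associated iteration, assuming ergodicity. Zhang, Liu and Whiteson [2] treat signed state-action weights by the linear algebra described in Section 1. As stated, neither result covers the example in Section 2. Uehara, Huang and Jiang [5] give a state-action version of the discounted theorem, and Jiang and Huang [6] derive related estimators by telescoping.

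For $\gamma<1$, uniqueness also follows from contraction of the flow operator [7]. Van der Laan and Kallus [8] prove contraction in relative entropy for nonnegative normalized weights, using convexity and data processing. Related $L^1$ guarantees appear in [9], and tournaments for model selection in off-policy evaluation are studied in [10]. Inequality (6) is the familiar $L^1$ contraction with its test function written out, and we claim no priority for it.

Multiplying an equation by the sign of its solution is standard in analysis, notably in Kato's inequality [11]. It is also a textbook fact that the positive and negative parts of a fixed point of a Markov operator are fixed [12, Chapter 3]. The proof of Theorem 2 derives that fact from (5) in one line, so none of these results is assumed.

## 5 Conclusions

Evaluating the loss of [1] at the sign of the error turns it into a sum of nonnegative terms. This one formula proves identification for both reward criteria, under hypotheses no stronger than the original ones. It also shows that discriminators with values in $\{-1,0,1\}$ suffice. Like the original theorem, these statements concern the population loss and do not address sampling error.

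## A Proofs

**Proof of Lemma 1.** For any function $\varphi$, along a trajectory of any policy $\rho$,

$$
\sum_{t=0}^N\gamma^t[\varphi(s_t)-\gamma\varphi(s_{t+1})]=\varphi(s_0)-\gamma^{N+1}\varphi(s_{N+1}).
$$

Take expectations and divide by $Z_N$. For every $\gamma\in(0,1]$ we have $1/Z_N\to1-\gamma$ and $\gamma^{N+1}/Z_N\to0$, so (1) gives

$$
\mathbb E_{d_\rho}[\varphi(s)-\gamma\varphi(s')]=(1-\gamma)\,\mathbb E_{s\sim d_0}[\varphi(s)]. \tag{7}
$$

Rewrite the last term of (2) using (7) with $(\rho,\varphi)=(\pi,f)$ and $(\pi_0,wf)$. The terms $w(s')f(s')$ cancel, leaving

$$
L(w,f)=\mathbb E_{d_\pi}[f(s)-\gamma f(s')]-\mathbb E_{d_{\pi_0}}\big[w(s)\big(f(s)-\gamma\beta(a|s)f(s')\big)\big].
$$

Since $\pi_0\beta=\pi$, this is (4). Setting $f=\sigma$ and using $h\sigma=|h|$ and $h=|h|\sigma$ gives (5). ∎

**Proof of Theorem 2.** By (7) with $\rho=\pi_0$, the next state $s'$ has law $d_{\pi_0}>0$. Hence $L(w,f)=\sum_{s'}d_{\pi_0}(s')f(s')\,\mathbb E_{d_{\pi_0}}[\Delta\mid s']$, and (ii) is equivalent to (iii).

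Statement (i) says that $h$ is a multiple of $d_\pi$. By (3) and (4), statement (ii) says that $h$ is invariant. So (i) implies (ii).

Now assume (ii). The terms of (5) are nonnegative and add up to zero, so $\sigma(s')=\sigma(s)$ whenever $h(s)T_\pi(s'|s)\neq0$. Therefore, for every $f$, (4) gives

$$
0=L(w,\sigma f)=\sum_{s,s'}|h(s)|\,T_\pi(s'|s)\,[f(s)-f(s')].
$$

Thus $|h|$ is invariant as well. The vectors $|h|+h$ and $|h|-h$ are nonnegative and invariant, so each is either zero or equal to $d_\pi$ after normalization. Their difference $2h$ is therefore a multiple of $d_\pi$, which is (i). ∎

**Proof of Theorem 3.** Each bracket in (5) is at least $1-\gamma$, so $L(w,\sigma)\ge(1-\gamma)\sum_s|h(s)|$, which is (6). Hence $L(w,\sigma)=0$ forces $w=w^*$. Conversely, if $w=w^*$ then $h=0$, and (4) vanishes for all $f$. ∎

**Proof of Proposition 4.** Here $\sum_s h(s)=0$ and $h\ne0$, so $\{h>0\}$ and $\{h<0\}$ are both nonempty. By (5), $L(w,\sigma)\ge0$, and if equality holds then the target chain can leave neither set. In that case, start the chain in either set and take a convergent subsequence of the averages in (1). The limit is a distribution supported on that set, and it is invariant by the telescoping argument for (7). This gives two invariant distributions with disjoint supports, contrary to the hypothesis. ∎
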